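# Every learner has a horizon: the price of an unknown span in stochastic games with average-reward objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the regret bound of Cravic, Gast and Gaujal for decentralized learning in average-reward zero-sum stochastic games can be improved. Their DONQ-learning algorithm uses an artificial horizon $H$. On a game of bias span $c$, their analysis pays $cT/H+SABH$ for it, plus terms of order $\sqrt{HT}$ and $H\sqrt T$. We show that the first two terms are unavoidable when $B\le S$: every learner, whether or not it discounts, has a horizon $H$ for which it pays them, up to a logarithm, at all spans simultaneously. We also give an algorithm with regret $\tilde O(cT/H+SABH)$ for any chosen $H$, so these curves form the Pareto frontier of the problem. In particular, not knowing the span turns $\sqrt{cT}$ into $c\sqrt T$, whereas in MDPs it only affects lower-order terms. Finally, we show that the term $H\sqrt T$ is an artifact. DONQ-learning has regret of order $T^{2/3}$ with high probability, which answers a question of its authors.

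## 1 Introduction

Stochastic games model two agents with opposite interests who act on a common random environment. In decentralized learning, the learner controls one of them, does not know the game, and faces an arbitrary opponent. Its regret after $T$ steps compares its total reward with $T$ times the value of the game.

Apart from the numbers $S,A,B$ of states and actions, two quantities govern the regret. The *diameter* $D$ is the time that the learner needs to travel between states. The *span* $c\le D$ measures how much the starting state matters under optimal play. The span can be far smaller than the diameter, but a learner rarely knows it.

Cravic, Gast and Gaujal [4] replace the average reward by a discounted reward with horizon $H$. Up to constants and logarithms, their high probability bound for DONQ-learning is
$$
\frac{DT}{H}+H\sqrt T+D\sqrt{SABHT}+SABH. \tag{1}
$$
Their proof gives the first term with $c$ in place of $D$, and they remark that a known bound on the relevant spans can replace $D$ everywhere. They ask whether the second term, which is absent from their bound in expectation, is real.

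Since $H$ is a parameter of the algorithm and not of the game, one may expect the whole trade-off in (1) to vanish for a better algorithm. This is what happens in Markov decision processes (MDPs), where the leading term $\tilde O(\sqrt{cSAT})$ is attainable with no knowledge of $c$ [3, 20]. We show that it does not happen in games.

### 1.1 Our contribution

We examine each of the four terms of (1).

- **The first and last terms apply to every learner** (Theorem 2). For any learner there is an $H$ such that, for all $c$ between a constant and $D$, its worst-case expected regret on games of span at most $c$ is $\tilde\Omega(\min\{T,\ cT/H+SA\min(B,S)H\})$. The learner may know $T$, $D$ and the rewards, and may use unlimited memory.
- **The two middle terms can be removed** (Theorem 3). For any $H$, a model-based algorithm that knows neither $c$ nor $D$ has regret $\tilde O(cT/H+SABH)$ with high probability. For $B\le S$, this matches the lower bound in all parameters.
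- **The second term is unnecessary even for DONQ-learning** (Theorem 4). With $H$ of order $T^{1/3}$, its high probability regret is $\tilde O(T^{2/3})$, where the analysis of [4] gives $T^{5/6}$.

The lower bound comes from weak opponents. A game can have a small span because of an action that the opponent never plays, and the learner cannot try this action itself. It must therefore decide how much to spend on exploring rare and large gains without knowing which regret it is allowed.

*Outline.* Section 2 gives the model and some background. Section 3 describes the hard games and the algorithm. Section 4 states the results and derives them from lemmas that are proved in Section 5. Section 6 concludes, and the Appendix contains the remaining short proofs.

### 1.2 Related work

**Learning in stochastic games:** Under a finite diameter, UCSG [18] has regret of order $T^{2/3}$. PSRL-ZSG [11] has Bayesian regret $\tilde O(cS\sqrt{ABT})$ for priors supported on games of span at most $c$. DONQ-learning [4] extends the optimistic Q-learning of [13, 19]. For episodic games, square-root regret was recently obtained without observing the opponent [15]. To our knowledge, the only minimax lower bound previously available in our setting is the one inherited from MDPs [12].

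**Unknown span in MDPs:** The closest work is by Zamir, Zurek and Chen [20]. Improving on [3], they obtain $\tilde O(\sqrt{cSAT}+c^2S^3A)$ without knowing $c$, and prove that a lower-order term $c^2SA$ is then necessary. That price does not grow with $T$, while ours multiplies the leading term. Other obstacles related to an unknown span appear in [8, 17]. Pareto frontiers of regret are known in bandits [9, 14].

**Techniques:** Our hard games combine the two-state gadget of [12] with path copying from persistent data structures [5]. The algorithm uses exponential utility [7, 10] and a reusable holdout [6]. Its analysis borrows the leave-one-out argument of [1], the union bound over update schedules of [21], and the counting of resampling logs of Moser and Tardos [16]. The proof of Theorem 4 is a total variance argument in the spirit of [2].

## 2 Preliminaries

### 2.1 Stochastic game model and notations

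A game has $S$ states, $A$ actions for the learner, $B$ actions for the opponent, and an initial state. Each *triplet* $e=(s,a,b)$ has a reward $r(e)\in[0,1]$ and a law $P_e$ for the next state. At time $t$, the players choose $a_t$ and $b_t$ simultaneously, using any history-dependent randomized strategies. With $e_t=(s_t,a_t,b_t)$, the learner then observes $b_t$, the reward $r_t=r(e_t)$ and the state $s_{t+1}\sim P_{e_t}$.

We write $Pf(e)$ for the mean of $f$ under $P_e$, and $sp(f)=\max f-\min f$. The notations $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

### 2.2 Average-reward and game structure

A game has *diameter at most $D$* if, for all states $s,s'$ and every Markovian policy of the opponent, some Markovian policy of the learner goes from $s$ to $s'$ in expected time at most $D$.

**Theorem 1** (Theorem E.1 of [18], see also Theorem 1 of [4]). *If the diameter is at most $D$, the game has an average-reward value $J^*$ that does not depend on the initial state. There are a function $h^*$ with $sp(h^*)\le D$ and Markovian policies $\mu^*,\nu^*$ such that, for all $s,a,b$,*
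$$
\mathbb E_{a'\sim\mu^*(\cdot|s)}(r+Ph^*)(s,a',b)\ \ge\ J^*+h^*(s)\ \ge\ \mathbb E_{b'\sim\nu^*(\cdot|s)}(r+Ph^*)(s,a,b'). \tag{2}
$$

The *span* of the game is the least value of $sp(h^*)$ over the solutions of (2). We always take a solution that attains it.

### 2.3 Learning objective

The regret is $\mathrm{Reg}(T)=\sum_{t=1}^T(J^*-r_t)$. Fix $S,A,B,T,D$ and a learner, which may depend on these numbers. Its *regret profile* is
$$
R(c)=\sup\ \mathbb E[\mathrm{Reg}(T)].
$$
The supremum is over all opponents and all games of these sizes with diameter at most $D$ and span at most $c$. The function $R$ is non-decreasing.

### 2.4 Background on DONQ-learning

Let $H>1$, $D\ge1$, $\delta\in(0,1)$, $\gamma=1-1/H$ and $\iota=\log(2T/\delta)$. DONQ-learning keeps a table $Q_t$, initially equal to $H$, and its running minimum $Q_t^\downarrow$. It plays a maximin strategy of the matrix game $Q^\downarrow_t(s,\cdot,\cdot)$, whose value is $V_t(s)$. If time $t$ is the $j$-th visit of $e_t$, it sets
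$$
Q_{t+1}(e_t)=(1-\alpha_j)Q_t(e_t)+\alpha_j\Gamma_t,\qquad \alpha_j=\tfrac{H+1}{H+j},\qquad \Gamma_t=r_t+\gamma V_t(s_{t+1})+2D\sqrt{H\iota/j}.
$$

We use two known facts. First, after $j\ge1$ visits, $Q(e)$ is a convex combination of the $j$ targets $\Gamma_t$ of these visits, with weights $\alpha_j^i$ such that $\sum_{j\ge i}\alpha_j^i\le1+1/H$ (Lemma 4.1 of [13], Lemma 1 of [4]).

Second, let $Y_t=Q_t^\downarrow(e_t)$ and let $\bar Y_t$ be its conditional mean given the history up to $s_t$. By Lemmas 2 to 6 of [4], there is an absolute constant $C_0$ such that, with probability at least $1-2SAB\delta$,
$$
\mathrm{Reg}(T)\le \frac{DT}H+C_0\left(D\sqrt{SABHT\iota}+SABH\right)+\sum_{t=1}^T(\bar Y_t-Y_t). \tag{3}
$$
The factor $SAB$ in the probability allows for a union bound over triplets in their Lemma 3.

### 2.5 Certainty equivalent notations and properties

For a law $p$, a function $f$ and $\lambda>0$, let
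$$
\Phi_\lambda(p,f)=-\tfrac1\lambda\log\mathbb E_{X\sim p}\exp(-\lambda f(X)).
$$
This risk-averse mean is non-increasing in $\lambda$. It is non-decreasing in $f$ and commutes with adding constants, so it is 1-Lipschitz in $f$ for the sup norm. The next lemma is proved in Appendix A.1.

**Lemma 1.** *Let $0<\lambda\le1$, $sp(f)\le1$ and $x>0$. Let $\hat p$ be the empirical law of $n$ independent samples of $p$. Each of the following fails with probability at most $\exp(-\lambda x/8)$:*
$$
\text{(a)}\quad \Phi_{2\lambda}(p,f)\le\Phi_\lambda(\hat p,f)+\frac xn,\qquad\qquad \text{(b)}\quad \Phi_\lambda(\hat p,f)\le\Phi_{\lambda/2}(p,f)+\frac xn .
$$

## 3 The hard games and the RONVI algorithm

The hard games have parameters $L\ge4$ and $0<\Delta\le1/4$. Let $p^\pm=(1\pm2\Delta)/L$. The Bernoulli relative entropy satisfies
$$
\mathrm{kl}(p^-,p^+)\le\frac{(p^+-p^-)^2}{p^+(1-p^+)}\le\frac{32\Delta^2}L. \tag{4}
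$$

### 3.1 Two games with two states

In the initial state $x$, the learner either stays and earns $1/2$, or buys a *ticket* and earns $0$. A ticket leads to the *prize state* $z$ with probability $p^+$ in the game $G^+$ and $p^-$ in the game $G^-$. Otherwise the state remains $x$.

In $z$ the reward is $1$, and the state returns to $x$ with probability $1/L$. The opponent has actions $0$ and $1$, which matter in one place only: in $G^-$, playing $0$ in $z$ sends the state to $x$ at once.

Tickets are profitable in $G^+$ and slightly unprofitable in $G^-$. If the opponent always plays $1$, telling the games apart costs about $L/\Delta$. Yet the unused action makes the span of $G^-$ at most $1/2$.

### 3.2 The general construction

We now make the learner pay this cost about $SA\min(B,S)$ times. Let $S\ge512$, $A\ge4$, $B\ge2$ and $\bar B=\min(B,S)$. Set
$$
\sigma=\lceil\log_2S\rceil,\qquad K=\min\left\{B-1,\left\lfloor\tfrac S{40\sigma}\right\rfloor\right\},\qquad n=K\left\lfloor\tfrac S{40\sigma K}\right\rfloor .
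$$
Define the integer $d$ by $4\sigma K\le2^d<8\sigma K$, and let $N=2^d(A-2)$. Then $K\ge1$ and
$$
d+3\le\sigma,\qquad N\ge128,\qquad \frac S{80\sigma}\le n\le\frac S{40\sigma},\qquad nN\ge\frac{SAK}{40}\ge\frac{SA\bar B}{3200\,\sigma}. \tag{5}
$$

**Trees.** There are $n$ *phases*, grouped into blocks of $K$ consecutive phases. Phase $k$ has a complete binary tree $\mathcal T_k$ of depth $d$, whose nodes are states and whose root is $x_k$. It also has a prize state $z_k$.

A *ticket* is a leaf position together with a number $a\in\{1,\dots,A-2\}$, so there are $N$ tickets. The hidden parameter $\theta=(\theta_1,\dots,\theta_n)$ names one *winning* ticket per phase. The *winning path* of phase $k$ goes from $x_k$ to the leaf of $\theta_k$.

The first tree of each block consists of new states. Within a block, $\mathcal T_{k+1}$ is obtained from $\mathcal T_k$ by replacing the $d+1$ nodes of the winning path by new states, whose names depend only on $k$ and on their depth. This has three consequences:

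- $\mathcal T_k$ depends only on $\theta_1,\dots,\theta_{k-1}$.
- A node has the same depth and the same children in all trees that contain it.
- A node on the winning path of phase $k$ belongs to no later tree.

A block uses at most $2^{d+1}+K(d+2)\le17\sigma K$ states, so the nodes and prize states number at most $17\sigma n<S/2$. We label the states $1,\dots,S$, with these ones last. All the others, including every $i\le S/2$, are *corridor* states. The initial state is $x_1$.

**Actions.** The learner has two special actions, which work in every state whatever the opponent does. The action *stay* gives reward $1/2$ and keeps the state. The action *leave* gives reward $0$, moves to state $1$ with probability $1/(2L)$, and otherwise keeps the state. The learner's *ordinary* actions are $a\in\{1,\dots,A-2\}$.

The opponent has actions $0,\dots,K$, and any further actions are copies of $0$. At a node, the action $b\ge1$ *designates* the $b$-th phase of the block of that node. In the game $G^+_\theta$, an ordinary action $a$ has the following effect.

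| State and opponent's action | Reward | Next state |
|---|---|---|
| corridor state $i$ | $1/2$ | $\min\{2i+(a\bmod2),\,S\}$ |
| node $u$, $b=0$ | $1/2+3\Delta$ | $x_{k+1}$ if $u=x_k$ with $k<n$, otherwise $x_1$ |
| internal node, $b\ge1$ | $1/2$ | its child number $a\bmod 2$ |
| leaf $u\notin\mathcal T_k$, $b$ designates $k$ | $0$ | $z_1$ |
| leaf $u\in\mathcal T_k$, $b$ designates $k$ | $0$ | $z_k$ with probability $p$, otherwise $x_k$ |
| prize state $z_k$ | $1$ | $x_k$ with probability $1/L$, otherwise $z_k$ |

In the fifth row we say that the learner *buys* the ticket $(u,a)$. There $p=p^+$ if this ticket is $\theta_k$, and $p=p^-$ otherwise. We will have $\Delta\le1/6$, so all rewards lie in $[0,1]$.

The game $G_\theta^-$ differs from $G_\theta^+$ in one rule: in $z_k$, an ordinary action against $b=0$ leads to $x_k$ with probability one. All these games have the same reward function.

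**The opponent.** Let $\nu_k$ be the policy that designates $k$ at the nodes of $\mathcal T_k$, plays $1$ at prize states, and plays $0$ elsewhere. The opponent starts in phase $1$ and plays $\nu_k$ during phase $k$. This phase ends once the learner has bought $\theta_k$ in it
$$
M=\left\lceil L/(1024\Delta^2)\right\rceil
$$
times. After phase $n$, the opponent plays the optimal policy $\nu^*$ of the game.

A ticket that loses in one phase may win in the next, so the learner must search again in each phase. Path copying gives each winning ticket its own route, which lets a single Markovian policy profit from all of them.

### 3.3 The algorithm

Risk-averse Optimistic Nash Value Iteration (RONVI) has parameters $H\ge2$ and $\delta\in(0,1)$. Let
$$
\gamma=1-\tfrac1H,\qquad m=SAB,\qquad \ell=\lceil\log_2(2T)\rceil,\qquad \beta=32\left(3\ell\log(3m)+\log(4T^2/\delta)\right).
$$

Each triplet $e$ has a *size* $n_e$, a *batch* of $2n_e$ observed next states, and a *buffer* of newer observations. The first half of the batch, used for planning, has empirical law $\hat P_e$. The second half, used for validation, has empirical law $\hat P'_e$.

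For $v\in[0,1]^S$, let $q_v(e)=1$ if $n_e=0$, and otherwise
$$
q_v(e)=\min\left\{1,\ \frac{r(e)}H+\gamma\,\Phi_1(\hat P_e,v)+\frac\beta{n_e}\right\}.
$$
Define
$$
(\mathcal Lv)(s)=\max_{\mu}\min_b\ \Phi_1\big(\mu,\,q_v(s,\cdot,b)\big),
$$
where $\mu$ ranges over the mixed actions. The operator $\mathcal L$ is monotone and is a $\gamma$-contraction of $[0,1]^S$. To *plan* is to compute its fixed point $v$ and a maximizer $\mu(\cdot|s)$ for each $s$.

> **Algorithm 1: RONVI.** Start with all $n_e=0$ and empty buffers, and plan. For $t=1,\dots,T$:
>
> 1. Play $a_t\sim\mu(\cdot|s_t)$, observe $b_t,r_t,s_{t+1}$, and append $s_{t+1}$ to the buffer of $e_t$.
> 2. If this buffer holds $\max\{2,4n_{e_t}\}$ observations, *promote* $e_t$: the buffer replaces the batch, $n_{e_t}$ becomes half its length, and a new buffer is opened. Then plan.
> 3. While some $e$ with $n_e>0$ violates
> $$\Phi_1(\hat P_e,v)\le\Phi_{1/4}(\hat P'_e,v)+3\beta/n_e, \tag{6}$$
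> *reset* the first such $e$: discard its batch and buffer, open a new buffer and set $n_e=0$. Then plan.

Risk aversion takes the place of a known bound on the span. The test (6) handles the dependence between $v$ and the samples from which it is computed. The usual remedy is to show that $v$ approaches the optimal value function, but this can be false against a weak opponent.

## 4 Theoretical guarantees

### 4.1 Main results: the regret frontier

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $S\ge512$, $A\ge4$, $B\ge2$, $D\ge3\lceil\log_2S\rceil$ and $T\ge S^3A\bar B$, where $\bar B=\min(B,S)$. For every learner there is $H\ge S$ such that*
$$
R(c)\ \ge\ \frac\kappa{\log S}\,\min\left\{T,\ \frac{cT}H+SA\bar BH\right\}\qquad\text{for all } c\in[12,D].
$$
*This remains true if the learner is given the reward function.*

**Theorem 3.** *In a game of span at most $c$, against any opponent, RONVI satisfies with probability at least $1-5\delta$*
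$$
\mathrm{Reg}(T)\le\frac{(5c+2)T}H+78\,\ell\beta\,SABH .
$$

With $\delta=1/(2T)$, Theorem 3 gives $R(c)=\tilde O(\min\{T,\ cT/H+SABH\})$ for all $c\ge1$. The two theorems therefore match.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $B\le S$. For every learner there is a single $H$ for which the profile of RONVI is at most that of the learner, up to logarithmic factors, on the whole interval $[12,D]$.*

A learner that knows $c\ge1$ can tune $H$ and obtain $\tilde O(\sqrt{cSABT})$. Theorem 2 says that this tuning cannot be done from data. The effect is already present with two states and an opponent who always plays the same action.

**Proposition 1.** *Let $S=A=B=2$, $8\le c\le D$ and $H\ge2c$. If $R(1)\le H/400$, then $R(c)\ge cT/(20H)$.*

**Corollary 2.** *Let $S=A=B=2$ and $\rho,\rho'\ge0$. Consider learners that know $T$ and $D$. A guarantee of the form*
$$
R(c)\le\tilde O\big(c^\rho D^{\rho'}\sqrt T\big)+\mathrm{poly}(D)\,T^{\alpha}\qquad\text{for all $T$ and } 1\le c\le D,
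$$
*with some $\alpha<1/2$, is attainable if and only if $\rho+2\rho'\ge1$.*

Both are proved in Appendix A.2. The pair $(\rho,\rho')=(1/2,0)$, which is attained in MDPs [3, 20], is thus impossible in games. A leading term that does not involve the diameter must be linear in the span. One that is proportional to $\sqrt c$ must carry a factor $D^{1/4}$.

Our last result removes the term $H\sqrt T$ from (1) without changing the algorithm.

**Theorem 4.** *There is an absolute constant $C$ such that DONQ-learning satisfies, with probability at least $1-3SAB\delta$,*
$$
\mathrm{Reg}(T)\le\frac{DT}H+C\left(D\sqrt{SABHT\iota}+SABH\right).
$$
*For $T>SAB\iota$ and $H=(T/(SAB\iota))^{1/3}$, this is $O\big(D(SAB\iota)^{1/3}T^{2/3}\big)$.*

### 4.2 Computational complexity

By Lemma 6 below, RONVI plans $O(SAB\log T)$ times with high probability. One application of $\mathcal L$ solves the $S$ matrix games $-\exp(-q_v(s,\cdot,\cdot))$, and the iterates converge at rate $\gamma$. We analyze the exact fixed point. Unlike DONQ-learning, RONVI stores empirical transition laws, so it is model-based.

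### 4.3 Proof of Theorem 2

We first fix $c\in[12,D]$ and $H\ge\max\{S,400c\}$, and use the games of Section 3.2 with
$$
L=c/3,\qquad\Delta=L/H.
$$
Draw $\theta$ uniformly at random. Let $F$ be the event that phase $n$ ends by time $T$. Let $\tau$ be the last step of phase $n$ on $F$, and $\tau=T$ otherwise. Let $U_k$ be the number of tickets bought in phase $k$, and set
$$
W=\mathbb E\sum_{t=1}^\tau\left(r_t-\tfrac12\right).
$$
Up to time $\tau$, the opponent never plays $0$ in a prize state. Hence $\mathbb P(F)$, $\mathbb E[U_k]$ and $W$ are the same for $G^+_\theta$ and $G^-_\theta$.

**Lemma 2.** *We have $W\le L/2+\Delta\sum_{k=1}^n(2M-\mathbb E[U_k])$. Moreover, the value of $G_\theta^+$ is at most $1/2+\Delta$.*

**Lemma 3.** *Both games have diameter at most $D$. The game $G_\theta^-$ has value $1/2$ and span at most $1/2$. The game $G_\theta^+$ has value at least $1/2+\Delta/\sigma$ and span at most $c$.*

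**Lemma 4.** *For each $k$, the probability that phase $k$ ends by time $T$ with $U_k\le NM/8$ is at most $1/4$.*

After time $\tau$ the opponent plays $\nu^*$. By (2), the expected regret of the remaining steps is at least minus the span. Note also that $H/1024\le M\Delta\le H/512$.

#### 4.3.1 The case $\mathbb P(F)\ge1/2$

Lemma 4 gives $\mathbb E[U_k]\ge NM/32$. Since $2M\le NM/64$, Lemma 2 gives $W\le L/2-2^{-16}nNH$. The games $G_\theta^-$ then show that
$$
R(1)\ge-W-\tfrac12\ge2^{-17}nNH, \tag{7}
$$
where we used $L/2+1/2\le L\le2^{-10}H$ and $nN\ge2^7$.

#### 4.3.2 The case $\mathbb P(F)<1/2$

Now $\mathbb E[\tau]\ge T/2$, and Lemma 2 gives $W\le L/2+nH/256$. The games $G_\theta^+$ show that
$$
R(c)\ge\frac{\Delta T}{2\sigma}-W-c\ \ge\ \frac{cT}{6\sigma H}-nH. \tag{8}
$$

#### 4.3.3 Choice of $H$ and conclusion

We have shown that (7) or (8) holds for every admissible pair $(c,H)$. Now take
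$$
H=\max\left\{10S,\ 2^{18}R(1)/(nN)\right\},
$$
which does not depend on $c$ and makes (7) false. For $c\in[12,D]$, let $c'=\min\{c,H/400\}\ge12$. The pair $(c',H)$ is admissible, so
$$
R(c)\ge R(c')\ge\frac{c'T}{6\sigma H}-nH. \tag{9}
$$

We claim that
$$
R(c)\ge2^{-30}SA\bar BH/\sigma. \tag{10}
$$
If $H>10S$, this follows from $R(c)\ge R(1)=2^{-18}nNH$ and (5). If $H=10S$, then (9), (5) and $T\ge S^3A\bar B$ give
$$
R(c)\ge\frac{S^2A\bar B}{5\sigma}-\frac{S^2}{4\sigma}\ge\frac{SA\bar BH}{100\,\sigma}.
$$

By (5) and (10), $nH\le2^{30}R(c)$. So (9) gives
$$
(1+2^{30})R(c)\ge\frac1{6\sigma}\min\left\{\frac{cT}H,\frac T{400}\right\}.
$$
Together with (10), this proves the theorem. ∎

### 4.4 Proof of Theorem 3

An *update* is a promotion or a reset. Let $\Lambda=3m\ell$. Suppose that the $i$-th promotion gives the triplet $e$ the size $n_i$ and the validation law $\hat P'_i$. We define
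$$
Z_i=n_i\max_v\left[\Phi_{1/4}(\hat P_i',v)-\Phi_{1/8}(P_e,v)\right]_+,
$$
where $v$ ranges over all the fixed points computed during the run.

**Lemma 5.** *With probability at least $1-\delta$, every computed fixed point satisfies $\min_sv(s)\ge J^*-(5c+2)/H$.*

**Lemma 6.** *With probability at least $1-\delta$, there are fewer than $m$ resets and at most $\Lambda$ updates.*

**Lemma 7.** *The probability that there are at most $\Lambda$ updates and $\sum_iZ_i>2\Lambda\beta$ is at most $\delta$.*

We work outside the three failure events. Let $v_t$ be the fixed point used at time $t$, let $q_t=q_{v_t}$, and let $\phi_t=\Phi_{1/8}(P_{e_t},v_t)$. Then
$$
\begin{aligned}
\frac1H\sum_{t=1}^T\big(v_t(s_{t+1})-r_t\big)
={}&\sum_t\big(v_t(s_t)-q_t(e_t)\big) &&\textbf{(s1)}\\
&+\sum_t\big(v_t(s_{t+1})-v_t(s_t)\big) &&\textbf{(s2)}\\
&+\sum_t\big(q_t(e_t)-r_t/H-\gamma\phi_t\big) &&\textbf{(s3)}\\
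&+\gamma\sum_t\big(\phi_t-v_t(s_{t+1})\big). &&\textbf{(s4)}
\end{aligned}
$$

#### 4.4.1 Analysis of the terms (s1) and (s4)

Since $v_t=\mathcal Lv_t$, the variable $\exp(v_t(s_t)-q_t(e_t))$ has mean at most $1$ given the past and $b_t$. By definition of $\phi_t$, the variable $\exp((\phi_t-v_t(s_{t+1}))/8)$ has mean $1$ given the past and $e_t$. Apply Markov's inequality to the two products over $t$. With probability at least $1-2\delta$, we get **(s1)** + **(s4)** $\le9\log(1/\delta)$.

#### 4.4.2 Analysis of the term (s2)

This sum telescopes between updates, so it is at most $\Lambda+1$.

#### 4.4.3 Analysis of the term (s3) and conclusion

A triplet of size $0$ is promoted after two visits, and there are fewer than $m$ resets. So at most $4m$ steps visit a triplet of size $0$, and each contributes at most $1$.

At any other step, the batch of $e_t$ comes from some promotion $i$ and satisfies (6). Therefore
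$$
q_t(e_t)\le\frac{r_t}H+\gamma\Phi_{1/4}(\hat P'_i,v_t)+\frac{4\beta}{n_i}\le\frac{r_t}H+\gamma\phi_t+\frac{4\beta+Z_i}{n_i}.
$$
This batch serves for at most $4n_i$ visits. Hence **(s3)** $\le4m+\sum_i4(4\beta+Z_i)\le4m+24\Lambda\beta$.

The four terms add up to at most $26\Lambda\beta=78m\ell\beta$. Multiplying by $H$ and applying Lemma 5 to $v_t(s_{t+1})$ proves the theorem. ∎

### 4.5 Proof of Theorem 4

If $H\iota>T$, the bound follows from $\mathrm{Reg}(T)\le T$. Assume that $H\iota\le T$. By (3), it suffices to bound $\sum_t\xi_t$, where $\xi_t=\bar Y_t-Y_t$. Let $X_t=V_t(s_t)$. The learner plays a maximin strategy, so $0\le X_t\le\bar Y_t\le H$.

#### 4.5.1 A deterministic bound on second moments

Let $\psi(y)=y^2$ on $[0,H]$ and $\psi(y)=2Hy-H^2$ for $y>H$. This function is convex, non-decreasing and $2H$-Lipschitz, and $Y_t^2\le\psi(Q_t(e_t))$. First visits contribute at most $SABH^2$ to $\sum_tY_t^2$. For the other visits we use Jensen's inequality and the bound on the weights $\alpha_j^i$. This gives
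$$
\sum_tY_t^2\le SABH^2+\left(1+\tfrac1H\right)\sum_t\psi(\Gamma_t)\le SABH^2+\sum_tV_t(s_{t+1})^2+4H(T+\Sigma).
$$
Here $\Sigma\le4D\sqrt{SABHT\iota}$ is the sum of the bonuses, and we used $(1+1/H)\gamma^2\le1$.

For each $s$, the sequence $V_t(s)^2$ is non-increasing in $[0,H^2]$. Also $X_{T+1}\le H=X_1$. Hence $\sum_tV_t(s_{t+1})^2\le SH^2+\sum_tX_t^2$, and
$$
\sum_t\left(Y_t^2-\bar Y_t^2\right)\le2SABH^2+4H(T+\Sigma). \tag{11}
$$

#### 4.5.2 Concentration and conclusion

Let $\eta=\frac12\sqrt{\iota/(HT)}\le1/(2H)$ and $y_t=\eta(1+2\eta\bar Y_t)\xi_t/4$. Then $y_t$ has conditional mean zero, and $|y_t|\le\eta|\xi_t|/2\le1/4$. Since $Y_t^2-\bar Y_t^2=\xi_t^2-2\bar Y_t\xi_t$,
$$
\frac\eta4\left(\xi_t-\eta(Y_t^2-\bar Y_t^2)\right)=y_t-\frac{\eta^2\xi_t^2}4\le y_t-y_t^2\le\log(1+y_t).
$$
The product $\prod_t(1+y_t)$ is positive and has mean $1$. By Markov's inequality and (11), with probability at least $1-\delta$,
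$$
\sum_t\xi_t\le\eta\sum_t\left(Y_t^2-\bar Y_t^2\right)+\frac{4\iota}\eta\le SABH+2\Sigma+10\sqrt{HT\iota}.
$$
Substituting this in (3) proves the theorem. ∎

## 5 Proofs of main Lemmas

### 5.1 Proof of Lemma 2

For each phase $k$, define a function $g_k$ on the states:

- $g_k=0$ on $\mathcal T_k$, and $g_k(x_l)=3\Delta\,((k-l)\bmod n)$ for every root $x_l$;
- $g_k=3\Delta n$ on all other nodes;
- $g_k(z_l)=g_k(x_l)+L/2$;
- $g_k=L$ on the corridor.

Since $H\ge S$, we have $3\Delta n\le L/2$, so $0\le g_k\le L$. Let the opponent play $\nu_k$, and consider the excess $r(e)+Pg_k(e)-g_k(s)-1/2$ of a triplet $e=(s,a,b)$.

- For *stay*, it is $0$. For *leave*, it is $-1/2+(L-g_k(s))/(2L)\le0$.
- For an ordinary action in the corridor, it is at most $0$, because $g_k$ is maximal there.
- At a node outside $\mathcal T_k$, the reward exceeds $1/2$ by $3\Delta$ and $g_k$ drops by at least $3\Delta$, so it is at most $0$.
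- At an internal node of $\mathcal T_k$ and at a prize state, it is $0$.
- For a ticket, it is $p^\pm L/2-1/2=\pm\Delta$, with the plus sign only for $\theta_k$.

Thus $\nu_1$ holds the average reward to at most $1/2+\Delta$, which is the second claim.

For the first claim, we sum the excesses up to time $\tau$. At most $M$ winning tickets are bought in phase $k$, so its excesses total at most $\Delta(2M-U_k)$. The increments of $g_k$ telescope within each phase. The initial value is $g_1(x_1)=0$ and the final value is non-negative. When phase $k<n$ ends, the state is $x_k$ or $z_k$, where $g_{k+1}-g_k=3\Delta$. These changes total at most $3\Delta n\le L/2$. Taking expectations gives the bound on $W$. ∎

### 5.2 Proof of Lemma 3

**Diameter.** The states $\lfloor j/2\rfloor,\lfloor j/4\rfloor,\dots,1$ lie in the corridor and form a route from $1$ to $j$. To reach $j$, the learner follows this route when on it, and plays *leave* elsewhere. Against any opponent, this takes at most $2L$ steps of *leave* in expectation, and at most $\sigma$ steps of reward $1/2$. Finally $2L+\sigma\le D$.

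**The game $G^-_\theta$.** Let $h=0$ on the nodes and $h=1/2$ elsewhere. The action *stay* gives $r+Ph=1/2+h$ against every $b$. Let the opponent play $0$ at prize states and designate, at each node, a phase whose tree contains that node. The rules then give $r+Ph\le1/2+h$ for every action of the learner. So (2) holds with $J^*=1/2$ and $h^*=h$.

**The value of $G_\theta^+$.** Let $\varepsilon=\Delta/(d+3)\ge\Delta/\sigma$. For a node $u$, let $k(u)$ be the phase whose winning path contains $u$, or $n+1$ if there is none. Then $k(x_l)=l$, and $u\in\mathcal T_l$ implies $l\le k(u)$. Set
$$
h(u)=-2\Delta k(u)+\varepsilon\,\mathrm{depth}(u),\qquad h(z_l)=-2\Delta l+L\left(\tfrac12-\varepsilon\right).
$$
At a node on a winning path, the learner follows the path, or plays the action of the winning ticket if the node is a leaf. Elsewhere it plays the ordinary action $1$. This policy never enters the corridor. It suffices to check that $r+Ph\ge1/2+\varepsilon+h$ against every $b$. Note that $\varepsilon+h(u)\le-\Delta$ at every node.

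- At a prize state there is equality.
- At an internal node $u$ with $b\ge1$, the chosen child $u'$ has $k(u')\le k(u)$, so $h(u')\ge h(u)+\varepsilon$.
- At a node with $b=0$, a move from $x_l$ to $x_{l+1}$ gives $r+Ph=1/2+\Delta+h(x_l)$. A move to $x_1$ gives $r+Ph=1/2+\Delta$. Both suffice.
- At a leaf $u\notin\mathcal T_l$ with $l$ designated, $r+Ph=h(z_1)\ge1/2$, since $L\ge4$ and $\Delta\le1/6$.
- At a leaf $u\in\mathcal T_l$ with $l$ designated,
$$
r+Ph=-2\Delta l+(1\pm2\Delta)\left(\tfrac12-\varepsilon\right)\ge\tfrac12-2\Delta l\pm\Delta-2\varepsilon .
$$
Either $l=k(u)$ and the sign is plus, or $l\le k(u)-1$. In both cases this is at least $1/2-2\Delta k(u)+\Delta-2\varepsilon=1/2+\varepsilon+h(u)$.

**The span of $G_\theta^+$.** Let the opponent play $\nu^*$ while the learner travels from $s$ to $j$ as above. By (2) and optional stopping, $h^*(j)-h^*(s)$ is at most the expected sum of $J^*-r_t$ along the way. Lemma 2 gives $J^*\le1/2+\Delta$, so this sum is at most $2L+\sigma\Delta\le3L=c$. ∎

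### 5.3 Proof of Lemma 4

Fix $\theta_1,\dots,\theta_{k-1}$, which determines $\mathcal T_1,\dots,\mathcal T_k$. Let $\mathbb P_i$ be the law of the history up to the end of phase $k$, or up to time $T$ if that comes first, when $\theta_k=i$. The opponent plays $0$ at all nodes outside the current tree, and the effect of this action does not depend on $\theta$. So $\mathbb P_i$ does not depend on $\theta_{k+1},\dots,\theta_n$. It depends on $i$ only through the outcomes of ticket $i$ in phase $k$ and through the end of that phase.

Let $\mathbb P_0$ be the law when all tickets of phase $k$ use $p^-$ and this phase never ends. Let $E_i$ be the event that, by time $T$, ticket $i$ appears at least $M$ times among the first $\lfloor NM/8\rfloor$ tickets bought in phase $k$. Under $\mathbb P_i$, this is the event in the lemma. At most $N/8$ of the events $E_i$ can occur together, so $\frac1N\sum_i\mathbb P_0(E_i)\le1/8$.

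The event $E_i$ is determined by the history stopped at the $M$-th purchase of $i$ in phase $k$, before its outcome is seen. By the chain rule and (4), the relative entropy between the laws of this stopped history under $\mathbb P_0$ and $\mathbb P_i$ is at most
$$
(M-1)\,\frac{32\Delta^2}L\le\frac1{32}.
$$
Pinsker's inequality gives $\mathbb P_i(E_i)\le\mathbb P_0(E_i)+1/8$. Averaging over $i$ proves the lemma. ∎

### 5.4 Proof of Lemma 5

In this proof and the next two, we draw the transitions in advance. For each $e$ and $i\ge1$, let the *row* $\mathbf X_{e,i}$ be a sequence of independent samples of $P_e$, all rows being independent. The $j$-th observation placed in the $i$-th buffer of $e$ is the $j$-th entry of $\mathbf X_{e,i}$. Each entry is read at most once, and which one is read is decided by the past and by $e_t$. So the run has the correct law. We also note that
$$
\exp(-\beta/32)=\frac{\delta}{4T^2(3m)^{3\ell}}. \tag{12}
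$$

We may assume that $J^*>(5c+2)/H$. Let $\eta=2/H\le1$, let $g=\max h^*-h^*\in[0,c]$, and set
$$
w_0=J^*-\eta(1+2c),\qquad w=w_0-\tfrac12\log(1+\eta g).
$$
Then $0\le J^*-(5c+2)/H\le w\le w_0\le1$. It suffices to show that $\mathcal Lw\ge w$ at each planning step, since monotone iteration then gives $v\ge w$.

A promotion uses at least two observations, and each reset cancels a promotion, so there are at most $T$ updates. Every batch is therefore specified by a triplet, a row index at most $T$ and a size at most $T$. By Lemma 1(a), (12) and a union bound, with probability at least $1-\delta$ all batches satisfy
$$
\Phi_2(P_e,w)\le\Phi_1(\hat P_e,w)+\beta/n_e .
$$
Moreover $\Phi_2(P_e,w)=w_0-\frac12\log(1+\eta Pg(e))\le w_0$. So for every $e$, including those with $q_w(e)=1$,
$$
q_w(e)\ge\frac{r(e)}H+\gamma\Phi_2(P_e,w)\ge\Phi_2(P_e,w)+\frac{r(e)-w_0}H.
$$

Put $y=\eta(w_0-r(e))$, so that $|y|\le\eta$ and $\exp(y)\le1+y+\eta^2$. Then
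$$
\begin{aligned}
\exp(2w_0-2q_w(e))&\le(1+\eta Pg(e))(1+y+\eta^2)\\
&\le1+\eta Pg(e)+y+\eta^2(1+2c)\\
&=1+\eta\big(Pg(e)+J^*-r(e)\big).
\end{aligned}
$$
Fix $s$ and $b$, and average over $a\sim\mu^*(\cdot|s)$. By (2), the average of the right side is at most $1+\eta g(s)$. This means that $\Phi_2(\mu^*(\cdot|s),q_w(s,\cdot,b))\ge w(s)$. Since $\Phi_1\ge\Phi_2$, we obtain $\mathcal Lw\ge w$. ∎

### 5.5 Proof of Lemma 6

**Logs.** A *log* is a finite list of updates, each given by its type and its triplet. We only consider logs in which the sizes stay at most $T$ and only triplets of positive size are reset. After each prefix, a log determines the size of every triplet and the row from which its batch is read. For a fixed log, all batches and fixed points are thus functions of the rows alone. There are at most $(2m+1)^\Lambda\le(3m)^\Lambda$ logs of length at most $\Lambda$.

The $j$-th promotion of a triplet since its last reset uses $2^j\le T$ observations, so $j\le\ell$. As long as there have been at most $m$ resets, there have been at most $m+2m\ell\le\Lambda$ updates. It remains to bound the probability that the run begins with a log of length at most $\Lambda$ that contains $m$ resets.

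**One test.** Fix the sizes and row indices of all batches, and a triplet $e$ with $n_e>0$. Condition on all rows except the one used by $e$. We claim that $e$ violates (6) with conditional probability at most $\pi=\delta(3m)^{-3\ell}$.

For $y\in[0,1]$, let $v^y$ be the fixed point obtained when $q_v(e)$ is replaced by the constant $y$. It does not depend on the batch of $e$. We have
$$
\|v^y-v^{y'}\|_\infty\le\max\{|y-y'|,\ \gamma\|v^y-v^{y'}\|_\infty\},
$$
so $y\mapsto v^y$ is 1-Lipschitz. The actual fixed point $v$ equals $v^y$ for $y=q_v(e)$.

Apply Lemma 1(b) with $\lambda=1$ and Lemma 1(a) with $\lambda=1/4$. Except with probability $2(T+1)\exp(-\beta/32)\le\pi$, all $y\in\{0,1/T,\dots,1\}$ satisfy
$$
\Phi_1(\hat P_e,v^y)\le\Phi_{1/2}(P_e,v^y)+\frac\beta{n_e}\le\Phi_{1/4}(\hat P'_e,v^y)+\frac{2\beta}{n_e}.
$$
Passing from the nearest grid point to $v$ costs at most $1/T\le\beta/n_e$. So (6) holds, which proves the claim.

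**Many tests.** Fix a log with $m$ resets. Let $E_j$ be the event that the triplet of the $j$-th reset violates (6) for the batches in place just before this reset. The row that this reset discards is never used again, so $E_{j+1},\dots,E_m$ do not depend on it. Conditioning on all the other rows, the claim gives
$$
\mathbb P(E_j\cap\dots\cap E_m)\le\pi\,\mathbb P(E_{j+1}\cap\dots\cap E_m).
$$
The run can begin with this log only if all the $E_j$ occur, which has probability at most $\pi^m$. A union bound over logs gives $(3m)^{3m\ell}\pi^m=\delta^m\le\delta$. ∎

### 5.6 Proof of Lemma 7

Fix a log of length at most $\Lambda$, and define the $Z_i$ from its batches and fixed points. Condition on the first halves of all its batches. Its fixed points, of which there are at most $\Lambda+1$, are then deterministic. The second halves remain independent samples, so the $Z_i$ are conditionally independent.

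Lemma 1(b) with $\lambda=1/4$ gives $\mathbb P(Z_i>x)\le(\Lambda+1)\exp(-x/32)$. Integrating, $\mathbb E\exp(Z_i/64)\le\Lambda+2$. Therefore
$$
\mathbb P\Big(\sum_iZ_i>2\Lambda\beta\Big)\le\big((\Lambda+2)\exp(-\beta/32)\big)^\Lambda .
$$
We sum over at most $(3m)^\Lambda$ logs. Since $3m(\Lambda+2)\le(3m)^{3\ell}$, the total is at most $\delta$ by (12). ∎

## 6 Conclusion

The artificial horizon of DONQ-learning reflects a constraint on all learners in stochastic games. A learner that does not know the span must accept a profile $cT/H+SABH$ for some $H$ when $B\le S$, and every such profile is attainable up to logarithms. The gap between the two regret bounds of [4], on the other hand, came from their analysis.

Two questions are not settled here. For $B>S$, our upper bound contains $B$ where our lower bound contains $S$, and the episodic result of [15] suggests that the upper bound is the one to improve. Also, RONVI is model-based, so our results do not say which profiles are attainable with the memory of DONQ-learning.

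## References

[1] A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.

[2] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[3] V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

[4] R. Cravic, N. Gast, B. Gaujal. Decentralized model-free reinforcement learning in stochastic games with average-reward objective. arXiv:2301.05630, 2023.

[5] J. Driscoll, N. Sarnak, D. Sleator, R. Tarjan. Making data structures persistent. J. Comput. Syst. Sci., 1989.

[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. The reusable holdout: preserving validity in adaptive data analysis. Science, 2015.

[7] Y. Fei, Z. Yang, Y. Chen, Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. NeurIPS, 2021.

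[8] R. Fruit, M. Pirotta, A. Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. NeurIPS, 2018.

[9] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.

[10] R. Howard, J. Matheson. Risk-sensitive Markov decision processes. Management Science, 1972.

[11] M. Jafarnia-Jahromi, R. Jain, A. Nayyar. A Bayesian learning algorithm for unknown zero-sum stochastic games with an arbitrary opponent. AISTATS, 2024.

[12] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

[13] C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.

[14] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[15] J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

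[16] R. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. J. ACM, 2010.

[17] A. Tuynman, R. Degenne, E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.

[18] C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Online reinforcement learning in stochastic games. NeurIPS, 2017.

[19] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. ICML, 2020.

[20] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[21] Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

## A Appendix

### A.1 Proof of Lemma 1

Replacing $(f,x)$ by $(\lambda f,\lambda x)$, we may take $\lambda=1$. Let $X_1,\dots,X_n$ be the samples.

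**(a)** Shift $f$ so that $\Phi_2(p,f)=0$, which implies $|f|\le1$. Let $Y_i=\exp(-f(X_i))-1$. Then $Y_i\le2$ and $\mathbb E[2Y_i+Y_i^2]=0$. The inequality $\exp(y)\le1+y+y^2$, valid for $y\le1$, gives $\mathbb E\exp(Y_i/2)\le1$. If (a) fails, then $\sum_iY_i>n(\exp(x/n)-1)\ge x$. This has probability at most $\exp(-x/2)$.

**(b)** Shift $f$ so that $\Phi_{1/2}(p,f)=0$, which again implies $|f|\le1$. Let $Y_i=(1-\exp(-f(X_i)/2))/2$. Then $\mathbb EY_i=0$, $|Y_i|\le1/2$, and
$$
1-\exp(-f(X_i))=4(Y_i-Y_i^2)\le4\log(1+Y_i).
$$
If (b) fails, then $x/n<1$ and $\frac1n\sum_i\exp(-f(X_i))<\exp(-x/n)\le1-x/(2n)$. Hence $\prod_i(1+Y_i)>\exp(x/8)$, which has probability at most $\exp(-x/8)$. ∎

### A.2 Proofs of Proposition 1 and Corollary 2

**Proposition 1.** Use the games of Section 3.1 with $L=c/2$ and $\Delta=L/H\le1/4$. Both have diameter at most $2L=c$, and hence span at most $c$. In $G^-$, equation (2) holds with $J^*=1/2$, $h^*(x)=0$ and $h^*(z)=1/2$. In $G^+$, always buying tickets gives the average reward
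$$
\frac{1+2\Delta}{2+2\Delta}\ge\frac12+\frac{2\Delta}5 .
$$

Let the opponent always play $1$, and let $U$ be the number of tickets bought. Set $g(x)=0$ and $g(z)=L/2$. Then $r+Pg-g-1/2$ equals $\pm\Delta$ for a ticket in $G^\pm$, and $0$ otherwise. So $\mathbb E^\pm\sum_t(r_t-1/2)\le\pm\Delta\,\mathbb E^\pm U$, which gives
$$
R(1)\ge\Delta\,\mathbb E^-U,\qquad R(c)\ge\Delta\left(2T/5-\mathbb E^+U\right).
$$

By the chain rule and (4), the relative entropy between the two laws of the history is at most
$$
\frac{32\Delta^2}{L}\,\mathbb E^-U\le\frac{32R(1)}H\le\frac2{25}.
$$
Pinsker's inequality gives $\mathbb E^+U\le\mathbb E^-U+T/5$. Thus $2R(c)\ge R(c)+R(1)\ge\Delta T/5=cT/(10H)$. ∎

**Corollary 2.** If $\rho+2\rho'\ge1$, then $cD^{-\rho'}\le c^\rho D^{\rho'}$ for $1\le c\le D$. Theorem 3 with $H=2D^{\rho'}\sqrt T$ gives the guarantee.

Conversely, suppose that the guarantee holds. Take $T=D^j$, with a fixed $j\ge2$ so large that the last term of the guarantee is $O(\sqrt T)$. Let $H=400\max\{R(1),\sqrt T\}$. Then $H\ge2D$ and $H=\tilde O(D^{\rho'}\sqrt T)$. Proposition 1 gives $R(D)=\tilde\Omega(D^{1-\rho'}\sqrt T)$, while the guarantee gives $R(D)=\tilde O(D^{\rho+\rho'}\sqrt T)$. Letting $D\to\infty$ yields $\rho+2\rho'\ge1$. ∎
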